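# A Direct Proof of the Recovery Guarantee for Modulo Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Joseph's guarantee for recovering a sparse vector from noisy modulo measurements by iterative hard thresholding. Earlier proofs of this bound track the least-squares loss through a quadratic surrogate and then convert the loss into an error. Ours compares two distances and reaches the error recursion in three inequalities, with no loss function, surrogate, or auxiliary lemma. The guarantee is false as originally printed. We prove it on the whole step-size range used in the original argument, with the same rate and the corrected noise constant, and we give counterexamples to the printed version.**

***Index Terms*—Unlimited sampling, sparse recovery, iterative hard thresholding, restricted isometry property**

## I. Introduction

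Compressed sensing estimates a sparse vector $\boldsymbol{x}\in\mathbb{R}^n$ from the measurements $\boldsymbol{Ax}$, where $\boldsymbol{A}\in\mathbb{R}^{m\times n}$. In unlimited sampling, a measurement outside the converter's range is folded back into it instead of being clipped [1]. The decoder then sees each measurement only up to an unknown integer. This problem has been approached by methods for two folding periods [2], by message passing [3], and by mixed-integer programming [4]. Joseph [5] proposed a version of iterative hard thresholding (IHT) [6] that estimates the vector and the integers together. The main theorem of [5] says that, under a restricted isometry property (RIP), the error decays geometrically to the noise level.

The proof in [5] follows a scheme used by Garg and Khandekar [7] and later in [8]–[11]. One expands the least-squares loss at the current iterate and bounds it by a quadratic surrogate. One then shows that the next iterate minimizes the surrogate, substitutes the true signal, reassembles the loss, and converts the loss into an error. The closest result is Blumensath's [9, Theorem 2], which he notes is valid for arbitrary constraint sets and which contains Theorem 1 below. Foucart [12] instead starts from the fact that thresholding is a best approximation. He expands the resulting inequality and estimates its cross term, obtaining the conditions $\delta_{3s}<1/2$ and $\delta_{2s}<1/4$ for ordinary IHT.

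We take Foucart's first step, but cancel the cross term instead of estimating it. This note makes two contributions:

- *A direct proof:* We apply the RIP to the same three vectors as [5], [9], but omit the surrogate, its minimization lemma, both expansions of the loss, and the conversion from loss to error. No outside result is used.
- *The correct statement:* We show that the step sizes and the noise constant printed in [5] cannot be kept. We also show that no constant step size makes the printed RIP threshold $1/\sqrt3$ sufficient.

## II. Measurement Model and Algorithm

Let $\boldsymbol{x}$ be $s$-sparse and let $\boldsymbol{w}\in\mathbb{R}^m$ be noise. With the folding period normalized to one, the measurements are

$$\boldsymbol{y}=\boldsymbol{Ax}+\boldsymbol{w}-\boldsymbol{v},\qquad v_i=\left\lfloor(\boldsymbol{Ax}+\boldsymbol{w})_i+\tfrac12\right\rfloor. \tag{1}$$

The support $\mathcal{I}$ of $\boldsymbol{v}$ is the set of folded measurements. Given a bound $q\ge|\mathcal{I}|$ and a step size $\alpha>0$, modulo IHT starts from $\boldsymbol{x}^{(0)}=\boldsymbol{0}$ and $\boldsymbol{v}^{(0)}=\boldsymbol{0}$ and computes

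$$\boldsymbol{x}^{(r+1)}=\mathcal{P}_s\big(\boldsymbol{x}^{(r)}+\alpha\boldsymbol{A}^\top(\boldsymbol{y}-\boldsymbol{Ax}^{(r)}+\boldsymbol{v}^{(r)})\big), \tag{2}$$

$$\boldsymbol{v}^{(r+1)}=\mathcal{Q}_q\big(\boldsymbol{v}^{(r)}-\alpha(\boldsymbol{y}-\boldsymbol{Ax}^{(r)}+\boldsymbol{v}^{(r)})\big). \tag{3}$$

Here, $\mathcal{P}_s$ keeps the $s$ entries of largest magnitude and zeroes the rest, and $\mathcal{Q}_q$ applies $\mathcal{P}_q$ and rounds to the nearest integers. For definiteness, ties in magnitude go to the smaller index. In [5, (6)], the step in (3) is printed with a plus sign. The gradient descent described there requires the minus sign.

Both operators return nearest points. Keeping an entry $t$ instead of zeroing it lowers the squared distance by $t^2$ for $\mathcal{P}_s$, and by $\max_{j\in\{0,1,2,\dots\}}(2j|t|-j^2)$ for $\mathcal{Q}_q$. Both gains are nondecreasing in $|t|$, so keeping the largest entries is optimal. Thus, $(\mathcal{P}_s,\mathcal{Q}_q)$ returns a nearest point of

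$$\mathcal{K}=\{(\boldsymbol{u},\boldsymbol{b})\in\mathbb{R}^n\times\mathbb{Z}^m:\ \|\boldsymbol{u}\|_0\le s,\ \|\boldsymbol{b}\|_0\le q\}.$$

## III. Theoretical Guarantees

The hypothesis on $\boldsymbol{A}$ controls differences of points of $\mathcal{K}$.

**Definition 1** (Integer augmented RIP [5])**.** *The restricted isometry constant $\delta_{2s,2q}$ of $\boldsymbol{A}$ is the least $\delta\ge0$ such that*

$$(1-\delta)(\|\boldsymbol{u}\|^2+\|\boldsymbol{b}\|^2)\le\|\boldsymbol{Au}-\boldsymbol{b}\|^2\le(1+\delta)(\|\boldsymbol{u}\|^2+\|\boldsymbol{b}\|^2) \tag{4}$$

*for all $2s$-sparse $\boldsymbol{u}\in\mathbb{R}^n$ and all $2q$-sparse $\boldsymbol{b}\in\mathbb{Z}^m$.*

The main theorem bounds the error $\Delta^{(r)}=\|\boldsymbol{x}-\boldsymbol{x}^{(r)}\|^2+\|\boldsymbol{v}-\boldsymbol{v}^{(r)}\|^2$.

**Theorem 1** ([5, Theorem 1], corrected)**.** *In* (1)*, let $\boldsymbol{x}$ be $s$-sparse, $|\mathcal{I}|\le q$, and $\|\boldsymbol{w}\|^2\le\epsilon$. Put $\delta=\delta_{2s,2q}$, assume that*

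$$1+\delta\le\frac1\alpha<\frac32(1-\delta), \tag{5}$$

*and define*

$$\rho=2\left(\frac1{\alpha(1-\delta)}-1\right),\qquad c=\frac{4\alpha}{3\alpha(1-\delta)-2}. \tag{6}$$

*Then, for every $r\ge0$, the iterates* (2)–(3) *satisfy*

$$\Delta^{(r)}\le\rho^r(\|\boldsymbol{x}\|^2+\|\boldsymbol{v}\|^2)+c\epsilon. \tag{7}$$

*In particular, for any $\gamma>0$, we have $\Delta^{(r)}\le c\epsilon+\gamma$ as soon as*

$$r\ge\frac{\ln\big(\gamma/(\|\boldsymbol{x}\|^2+\|\boldsymbol{v}\|^2)\big)}{\ln\rho},$$

*or after one iteration if $\rho\Delta^{(0)}=0$.*

*Proof.* The proof is given in the appendix. □

We read the upper bounds on the iteration count and on $c$ in [5] as naming values that suffice. The statement above then differs from the printed one in two places.

First, [5] prints the hypotheses

$$\delta<\frac1{\sqrt3},\qquad 1-\delta\le\frac1\alpha<\frac1{1+\delta}. \tag{8}$$

Its proof, however, uses the two inequalities $1+\delta\le1/\alpha$ and $\rho<1$, the first of which contradicts (8). Together, these two inequalities are exactly (5), and they force $\delta<1/5$.

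Second, [5] prints $3-\delta$ in place of $4$ in the numerator of $c$. The cause is that the factor $2/(1-\delta)$ in [5, (12)] is not applied to $\epsilon$. Restoring it gives (6). Section IV shows that both printed forms are false.

Our proof uses only the nearest-point property and (4). It therefore also covers the variant in [5] with known $\mathcal{I}$, where (4) is assumed for integer vectors supported on $\mathcal{I}$. Changing one weight in the proof improves both constants and reaches $\delta<1/3$, the range known from [7], [10].

**Corollary 1.** *In Theorem 1, replace* (5) *by $1+\delta\le1/\alpha<2(1-\delta)$, and put $\kappa=\rho/2\in[0,1)$. Then* (7) *holds with $\rho$ and $c$ replaced by*

$$\rho_1=\frac{2\kappa}{1+\kappa},\qquad c_1=\frac4{(1-\delta)(1-\kappa)^2}.$$

*Proof.* Inequality (12) in the appendix needs only $1+\delta\le1/\alpha$. Bound its noise term by

$$2\langle\boldsymbol{Be}',\boldsymbol{w}\rangle\le\frac{1-\kappa}2\|\boldsymbol{Be}'\|^2+\frac{2\epsilon}{1-\kappa}.$$

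The lower bound in (4) then gives $\Delta^{(r+1)}\le\rho_1\Delta^{(r)}+(1-\rho_1)c_1\epsilon$, and induction finishes the proof. □

For small $\delta$, the printed step sizes still give stable recovery, although with other constants.

**Corollary 2.** *In Theorem 1, replace* (5) *by* (8) *and $\delta<1/9$. Then* (7) *holds with $\rho$ and $c$ replaced by some $\rho_2\in[0,1)$ and $c_2<\infty$ that depend only on $\alpha$ and $\delta$.*

*Proof.* Put $a=\alpha(1-\delta)\le1$ and $\sigma=\alpha(1+\delta)-1>0$. In the notation of the appendix, (4) gives

$$\|\boldsymbol{e}-\boldsymbol{e}'\|^2\ge\alpha\|\boldsymbol{Be}-\boldsymbol{Be}'\|^2-2\sigma(\Delta^{(r)}+\Delta^{(r+1)}).$$

Insert this in (11). For $0<\theta<1$, use $2\langle\boldsymbol{Be}',\boldsymbol{w}\rangle\le(1-\theta)\|\boldsymbol{Be}'\|^2+\epsilon/(1-\theta)$ and the lower bound in (4) to obtain

$$(\theta a-2\sigma)\Delta^{(r+1)}\le(1-a+2\sigma)\Delta^{(r)}+\frac{\alpha\epsilon}{1-\theta}.$$

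As $\theta\to1$, the first coefficient minus the second tends to $3-\alpha(2+6\delta)\ge(1-9\delta)/(1-\delta)>0$. Hence, the recursion contracts for $\theta$ close to $1$. □

## IV. Counterexamples

This section justifies the corrections and is not needed for the proof of Theorem 1.

**Proposition 1.** *The iteration* (2)–(3) *has the following limitations.*

*(a) For all $\delta$ and $\alpha$ satisfying* (8)*, there is a noiseless instance with $\delta_{2s,2q}=\delta$ and $\Delta^{(r)}>\rho^r\Delta^{(0)}$ for every $r\ge1$.*

*(b) Theorem 1 becomes false if the factor $4$ in $c$ is replaced by $3-\delta$.*

*(c) For all $\delta\in(1/2,1)$ and $\alpha>0$, there is a noiseless instance with $\delta_{2s,2q}=\delta$ and $\inf_r\Delta^{(r)}>0$.*

*Proof.* (a) Take $m=n=s=1$, $q=0$, $A=\sqrt{1+\delta}$, and $x=1/4$. No folding occurs, and each iteration multiplies $\Delta^{(r)}$ by $(\alpha(1+\delta)-1)^2$. Since (8) gives $1+\delta<\alpha\le1/(1-\delta)$ and $0<\delta^2<1/3$, we have

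$$(\alpha(1+\delta)-1)^2>4\delta^2>\frac{2\delta^2}{1-\delta^2}>\rho\ge0.$$

(b) Take $n=s=q=1$ and $\boldsymbol{A}=m^{-1/2}\boldsymbol{1}$ with $m\ge3$, so that $\delta=\sqrt{2/m}$. Let $\alpha\le1$, $x=0$, and $\boldsymbol{w}=(t,0,\dots,0)^\top$ with $1/2<t<1$. Then $\boldsymbol{v}=(1,0,\dots,0)^\top$ and $\boldsymbol{y}=(t-1)\boldsymbol{v}$.

As long as $\boldsymbol{v}^{(r)}=\boldsymbol{0}$, we have $x^{(r+1)}=(1-\alpha)x^{(r)}+\alpha(t-1)/\sqrt m$, so $x^{(r)}$ stays in $[(t-1)/\sqrt m,0]$. All entries of $\alpha(\boldsymbol{A}x^{(r)}-\boldsymbol{y})$ then have magnitude at most $1-t<1/2$, so $\boldsymbol{v}^{(r+1)}=\boldsymbol{0}$. Thus, $\Delta^{(r)}\ge1$ for all $r$, while $\epsilon=t^2$.

Letting $t\downarrow1/2$ shows that any valid constant is at least $4$. For $m=800$ and $\alpha=1/(1+\delta)$, condition (5) holds, but the printed constant is $(3-\delta)/(1-5\delta)=59/15<4$.

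(c) If $\alpha\ge4/3$, the instance in (a) diverges. Assume $\alpha<4/3$. Choose an integer $k>0$ with $1/2+1/k<\delta$, and put $s=k+1$ and $q=0$. We use one leading coordinate followed by three blocks of $k$ coordinates, and write $(u_0;u_1,u_2,u_3)$ for a vector that is constant on each block.

Let $\boldsymbol{d}\in\mathbb{R}^{3k}$ equal $0,1,-1$ on the three blocks, and let $\boldsymbol{\Pi}=\boldsymbol{I}-\boldsymbol{1}\boldsymbol{1}^\top/(3k)$. For small $\eta>0$, set

$$\boldsymbol{A}=\begin{bmatrix}\sqrt{1-4k\eta^2/3}&\boldsymbol{0}\\ \sqrt{2/3}\,\eta\boldsymbol{d}&\sqrt{3/2}\,\boldsymbol{\Pi}\end{bmatrix},\qquad\text{so that}\qquad\boldsymbol{A}^\top\boldsymbol{A}=\begin{bmatrix}1&\eta\boldsymbol{d}^\top\\ \eta\boldsymbol{d}&\frac32\boldsymbol{\Pi}\end{bmatrix}.$$

At $\eta=0$, the principal submatrices of $\boldsymbol{A}^\top\boldsymbol{A}$ of order $2s$ have eigenvalues in $[1/2-1/k,\,3/2]$. Fix $\eta$ so small that $\delta_{2s,0}<\delta$ and $|1-\alpha|+6\alpha k\eta^2\le1-7\eta$. Take $\boldsymbol{x}=(1/\eta;-1,0,0)$ and $\boldsymbol{y}=\boldsymbol{Ax}$. The iteration is positively homogeneous when $q=0$, so we may scale $\boldsymbol{x}$ down afterwards to prevent folding.

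Put $\tau=2\alpha/(2+\alpha)$, which satisfies $\alpha(1-\tau/2)=\tau$. We claim that every iterate with $r\ge1$ has the form

$$\big((1-\xi)/\eta;\,0,t_2,t_3\big),\qquad|\xi|\le1,\quad\{t_2,t_3\}=\{0,t\},\quad\tau<t\le6. \tag{9}$$

At such a point, the argument of $\mathcal{P}_s$ is $((1-\xi')/\eta;\,p_1,p_2,p_3)$, where

$$\begin{gathered}\xi'=(1-\alpha)\xi+\alpha k\eta^2(t_2-t_3),\qquad p_1=\alpha(t/2-1),\\ \{p_2,p_3\}=\{(1-\alpha)t+\alpha/2\pm\alpha\xi,\ \ \alpha(1+t)/2\mp\alpha\xi\}.\end{gathered} \tag{10}$$

The choice of $\eta$ gives $|\xi'|\le1-7\eta$, so the leading entry is at least $7$. The same holds at the starting point, where $\xi=1$ and $t=0$. There, $(p_1,p_2,p_3)=(-\alpha,3\alpha/2,-\alpha/2)$, so (9) holds for $r=1$.

For the induction step, let $t'=\max(p_2,p_3)$. By (10), $t'\le6$ and $p_2+p_3=(1-\alpha/2)t+\alpha>2\tau$. Hence, $t'=\max(|p_2|,|p_3|)>\tau$. Moreover, $-p_1<\tau<t'$ and $p_1<\alpha(1+t)/2-\alpha\le t'$. Therefore, $\mathcal{P}_s$ keeps the leading entry and one of the last two blocks, with value $t'$. This proves (9).

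Every iterate thus vanishes on the first block, where $\boldsymbol{x}$ does not. Finally, replacing $\boldsymbol{A}$ by $\operatorname{diag}(\boldsymbol{A},\sqrt{1+\delta})$ and appending a zero to $\boldsymbol{x}$ makes $\delta_{2s,0}$ exactly $\delta$ and only appends a zero to each iterate. □

## V. Conclusion

The corrected guarantee for modulo IHT follows from one comparison of distances, because the upper RIP bound cancels the term that couples consecutive errors. Its noise constant tends to $4$ as $\delta\to0$ with $\alpha=1/(1+\delta)$, and the example in Proposition 1(b) shows that this limit is optimal. The largest RIP threshold attainable with a constant step size lies between $1/3$ and $1/2$. We have not determined its value.

## Appendix

*Proof of Theorem 1.* Put $\boldsymbol{B}=[\boldsymbol{A}\ \ {-\boldsymbol{I}}]$, $\boldsymbol{z}=(\boldsymbol{x},\boldsymbol{v})$, and $\boldsymbol{z}^{(r)}=(\boldsymbol{x}^{(r)},\boldsymbol{v}^{(r)})$, so that $\boldsymbol{y}=\boldsymbol{Bz}+\boldsymbol{w}$. Fix $r$, and let $\boldsymbol{e}=\boldsymbol{z}^{(r)}-\boldsymbol{z}$ and $\boldsymbol{e}'=\boldsymbol{z}^{(r+1)}-\boldsymbol{z}$. Each of $\boldsymbol{e}$, $\boldsymbol{e}'$, and $\boldsymbol{e}-\boldsymbol{e}'$ is a difference of two points of $\mathcal{K}$, so (4) applies to it.

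By (2)–(3), $\boldsymbol{z}^{(r+1)}$ is a point of $\mathcal{K}$ nearest to $\boldsymbol{z}^{(r)}-\boldsymbol{g}$, where $\boldsymbol{g}=\alpha\boldsymbol{B}^\top(\boldsymbol{Be}-\boldsymbol{w})$. Since $\boldsymbol{z}\in\mathcal{K}$, we have $\|\boldsymbol{e}-\boldsymbol{g}\|^2\ge\|\boldsymbol{e}-\boldsymbol{e}'-\boldsymbol{g}\|^2$, that is,

$$\|\boldsymbol{e}\|^2\ge\|\boldsymbol{e}-\boldsymbol{e}'\|^2+2\alpha\langle\boldsymbol{Be}',\boldsymbol{Be}-\boldsymbol{w}\rangle. \tag{11}$$

By (4) and (5), $\|\boldsymbol{e}-\boldsymbol{e}'\|^2\ge\alpha\|\boldsymbol{Be}-\boldsymbol{Be}'\|^2$. Substituting this in (11) cancels $\langle\boldsymbol{Be}',\boldsymbol{Be}\rangle$ and leaves

$$\begin{aligned}\Delta^{(r)}/\alpha&\ge\|\boldsymbol{Be}\|^2+\|\boldsymbol{Be}'\|^2-2\langle\boldsymbol{Be}',\boldsymbol{w}\rangle&&\qquad(12)\\ &\ge\|\boldsymbol{Be}\|^2+\tfrac12\|\boldsymbol{Be}'\|^2-2\epsilon\\ &\ge(1-\delta)\big(\Delta^{(r)}+\tfrac12\Delta^{(r+1)}\big)-2\epsilon,\end{aligned}$$

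where the second line uses $\|\boldsymbol{Be}'-2\boldsymbol{w}\|^2\ge0$ and the third uses (4). Since $(1-\rho)c=4/(1-\delta)$, this reads

$$\Delta^{(r+1)}\le\rho\Delta^{(r)}+(1-\rho)c\epsilon.$$

As $0\le\rho<1$ by (5), induction from $\Delta^{(0)}=\|\boldsymbol{x}\|^2+\|\boldsymbol{v}\|^2$ gives (7). The stated iteration count makes $\rho^r\Delta^{(0)}\le\gamma$. □

## References

[1] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," *IEEE Trans. Signal Process.*, vol. 69, pp. 3827–3839, 2020.

[2] V. Shah and C. Hegde, "Sparse signal recovery from modulo observations," *EURASIP J. Adv. Signal Process.*, vol. 2021, no. 1, p. 15, 2021.

[3] O. Musa, P. Jung, and N. Goertz, "Generalized approximate message passing for unlimited sampling of sparse signals," in *Proc. IEEE Global Conf. Signal Inf. Process.*, 2018, pp. 336–340.

[4] D. Prasanna, C. Sriram, and C. R. Murthy, "On the identifiability of sparse vectors from modulo compressed sensing measurements," *IEEE Signal Process. Lett.*, vol. 28, pp. 131–134, 2020.

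[5] G. Joseph, "Noise-resilient unlimited sampling and recovery of sparse signals," in *Proc. IEEE Int. Conf. Acoust. Speech Signal Process.*, 2025, doi: 10.1109/ICASSP49660.2025.10888741.

[6] T. Blumensath and M. E. Davies, "Iterative thresholding for sparse approximations," *J. Fourier Anal. Appl.*, vol. 14, pp. 629–654, 2008.

[7] R. Garg and R. Khandekar, "Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property," in *Proc. Int. Conf. Mach. Learn.*, 2009, pp. 337–344.

[8] R. Meka, P. Jain, and I. S. Dhillon, "Guaranteed rank minimization via singular value projection," arXiv:0909.5457, 2009.

[9] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," arXiv:0911.3514, 2009.

[10] M. Golbabaee and M. E. Davies, "Inexact gradient projection and fast data driven compressed sensing," arXiv:1706.00092, 2017.

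[11] P. Jain and P. Kar, "Non-convex optimization for machine learning," arXiv:1712.07897, 2017.

[12] S. Foucart, "Sparse recovery algorithms: Sufficient conditions in terms of restricted isometry constants," in *Approximation Theory XIII: San Antonio 2010*. Springer, 2012, pp. 65–77.
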